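\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{The integrability theorem for stabilizability preserving quotients:\\
a counterexample and a short proof of a corrected statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chingozha, Nyandoro and van Wyk propose to lift a Lyapunov function from a quotient of a control affine system by solving a system of first order partial differential equations. Their main theorem states that four conditions make these equations integrable. As stated, it is false: a controllable linear system in the plane meets all four conditions, and its equations have no solution near the origin. We prove that, under their conditions, the equations are locally integrable if and only if one further rank condition holds. The proof uses row reduction and integration along flows in place of Goldschmidt's theory. It applies to smooth data, and it gives analytic solutions when all the data are analytic.
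\end{abstract}

\section{Introduction}

Lyapunov functions are easier to find in low dimensions. A natural way to stabilize a large control system is therefore to stabilize a reduced model first and then to extend its Lyapunov function to the remaining states. The extension has to satisfy several partial differential equations at once, and the method can succeed only when these are compatible.

Quotients in the sense of Tabuada and Pappas \cite{TP} give a general notion of reduced model. Chingozha, Nyandoro and van Wyk \cite{CNW} use a connection to lift the stabilized dynamics of a quotient, and obtain two families of equations for one unknown function. Their main result \cite[Theorem 4.1]{CNW} lists four conditions for integrability. The argument prolongs the equations, computes the cokernel of the prolonged symbol, constructs a quasi-regular basis and evaluates a curvature map, in order to apply a theorem of Goldschmidt \cite{Gold}. All references to \cite{CNW} are to the arXiv text. We know of no other proof and of no earlier correction.

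The four conditions make each family compatible with itself, but they do not make the two families compatible with each other. \emph{For this reason we do not prove the theorem as stated; we give a counterexample to it.} We then prove it with one added condition, which is also necessary. The corrected theorem thus covers every case in which the hypotheses of \cite{CNW} hold and the equations are locally integrable.

The method is classical. It is the theory of complete systems of Jacobi and Clebsch \cite{Clebsch}, a form of the Frobenius theorem, and we prove the part that we need. Row reduction to commuting fields is a standard step in proofs of that theorem; see Lundell \cite{Lundell}. Integration along successive flows, followed by a check that the residuals vanish, is also standard; Benfield, Jenssen and Kogan \cite{BJK} use it in greater generality. The closest precedent in control theory concerns the potential equation of energy shaping. Lewis \cite{Lewis} treated that equation by Goldschmidt's theory, and Grillo, Salomone and Zuccalli \cite{GSZ} later integrated it directly for smooth data. Our contribution consists of the counterexample, the missing condition, and an obstruction for underactuated quotients.

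Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:problem} recalls the equations and the four conditions. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:conc} concludes.

\section{Maths preliminaries}\label{sec:prelim}

We work in coordinates near $0\in\mathbb R^m$ and write $\partial_i=\partial/\partial x^i$. Functions and vector fields are smooth unless another class is named, and $\nabla$ is the Euclidean gradient.

\subsection{First order equations}

An \emph{equation} is a pair $L=(Z,b)$ consisting of a vector field and a function. At each point we regard it as a row of length $m+1$. The \emph{residual} of a function $V$ is $L[V]=ZV-b$, and $V$ solves $L$ if $L[V]=0$. The \emph{bracket} of $L$ and $L'=(Z',b')$ is the equation
\[
[L,L']=\bigl([Z,Z'],\;Zb'-Z'b\bigr).
\]
The bracket is antisymmetric. Expanding the definitions gives, for all functions $f$ and $V$,
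\begin{align}
[L,fL']&=f\,[L,L']+(Zf)\,L',\label{eq:leibniz}\\
[L,L'][V]&=Z\bigl(L'[V]\bigr)-Z'\bigl(L[V]\bigr).\label{eq:residual}
\end{align}

\subsection{Jets and integrability}

The $l$-jet of $V$ at $x$ consists of $x$ and the derivatives of $V$ at $x$ of orders $0,\dots,l$. Given a system of equations and $l\ge1$, let $\mathcal R_l$ be the set of $l$-jets for which all residuals, and their derivatives of order less than $l$, vanish at $x$. We call $\mathcal R_l$ \emph{fibred} over an open set $U$ if its part over $U$ is a submanifold whose projection to $U$ is a surjective submersion.

\begin{definition}
A system is \emph{integrable} if, over some neighbourhood of $0$, the set $\mathcal R_1$ is fibred and each of its points is the $1$-jet of a local solution. It is \emph{formally integrable} if, over some neighbourhood of $0$, every $\mathcal R_l$ is fibred and every projection $\mathcal R_{l+1}\to\mathcal R_l$ is a surjective submersion.
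\end{definition}

The argument of \cite{CNW} aims at formal integrability, from which analytic solutions are to follow. We treat both notions.

\section{Problem statement}\label{sec:problem}

The setting is that of \cite[Problem 3.1]{CNW}. Let $m>n$, and consider the systems
\[
\Sigma:\ \dot x=f_0(x)+\sum_{j=1}^r f_j(x)u^j,
\qquad
\tilde\Sigma:\ \dot y=g_0(y)+\sum_{\sigma=1}^s g_\sigma(y)v^\sigma
\]
on $\mathbb R^m$ and $\mathbb R^n$. The distribution $C=\spn\{f_1,\dots,f_r\}$ has constant rank $r$. The system $\tilde\Sigma$ is a quotient of $\Sigma$: the maps
\[
\phi(x)=(x^1,\dots,x^n),\qquad \psi(x,u)=\bigl(\phi(x),\,\varphi(x)+\beta(x)u\bigr)
\]
are surjective submersions that carry trajectories of $\Sigma$ to trajectories of $\tilde\Sigma$. A feedback $v=\alpha(y)$ stabilizes the quotient at $0$. Its closed loop field $\tilde g=g_0+\sum_\sigma\alpha^\sigma g_\sigma$ vanishes at $0$, and there is a positive definite function $\tilde V$ whose derivative along $\tilde g$ is negative definite.

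Two further choices are made. The first is a connection on $\phi$, given by its horizontal fields
\[
H_q=\partial_q+\sum_{p>n}\Gamma^p_q(x)\,\partial_p,\qquad q=1,\dots,n.
\]
The second is a projection onto a complement of $C$. In a frame of that complement it is an $(m-r)\times m$ matrix $P=(P^a_i(x))$ with kernel $C$. Put
\[
X=\sum_{q}(\tilde g^q\circ\phi)H_q-\nabla(\tilde V\circ\phi)-f_0 .
\]
The candidate Lyapunov function is $V^*=\tilde V\circ\phi+V$, and the desired closed loop field is $\Sigma^{\rm target}=f_0+X-\nabla V$. The unknown $V$ must be constant in the horizontal directions, and some feedback must produce $\Sigma^{\rm target}$. These requirements read
\begin{equation}\label{eq:pde}
H_qV=0\quad(q=1,\dots,n),\qquad P\,(X-\nabla V)=0 .
\end{equation}
They are equations (4.2) and (4.3) of \cite{CNW}. The indices in (4.2) are misprinted there, and we follow the accompanying statement that $dV$ annihilates the horizontal distribution.

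The four conditions of \cite[Theorem 4.1]{CNW} are as follows.
\begin{enumerate}
\item $\Sigma$ and $\tilde\Sigma$ are analytic.
\item The connection is flat, that is, $[H_q,H_{q'}]=0$ for all $q,q'$.
\item $A^{ac}_j:=\sum_i\bigl(P^a_i\,\partial_iP^c_j-P^c_i\,\partial_iP^a_j\bigr)=0$ for all $a,c,j$.
\item $B^{ac}:=\sum_{i,j}\bigl(P^c_iP^a_j-P^a_iP^c_j\bigr)\partial_iX^j=0$ for all $a,c$.
\end{enumerate}

\begin{problem}
Assuming these conditions, decide when \eqref{eq:pde} is integrable.
\end{problem}

\section{Main result}\label{sec:main}

According to \cite{CNW}, no further assumption is needed. The following example shows otherwise, even if integrability is taken to mean only that one solution exists.

\begin{proposition}\label{prop:counter}
Let $\Sigma$ be $\dot y=u,\ \dot z=y-z$, with quotient $\dot y=v$, and take $\alpha=-y$ and $\tilde V=y^2/2$. For every connection and every $P$, conditions 1--4 hold, but \eqref{eq:pde} has no $C^2$ solution near $0$ and no formal power series solution at $0$. It is neither integrable nor formally integrable.
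\end{proposition}

To state the correction, put
\[
Y_a=\sum_iP^a_i\,\partial_i,\qquad b_a=\sum_iP^a_iX^i,\qquad a=1,\dots,m-r.
\]
Write vector fields as rows and form the matrices
\[
S(x)=\begin{bmatrix}H_q\\ Y_a\end{bmatrix},
\qquad
S^+(x)=\begin{bmatrix}H_q&0\\ Y_a&b_a\\ {}[H_q,Y_a]&H_qb_a\end{bmatrix},
\]
in which $q$ and $a$ run through all their values.

\begin{theorem}\label{thm:main}
Let the data of Section~\ref{sec:problem} be smooth and satisfy conditions 2--4. The following are equivalent.
\begin{enumerate}
\item[(a)] $\rank S^+(x)=\rank S(0)$ for all $x$ near $0$.
\item[(b)] The system \eqref{eq:pde} is integrable.
\item[(c)] The system \eqref{eq:pde} is formally integrable.
\end{enumerate}
When they hold, there is a coordinate subspace of dimension $m-\rank S(0)$ such that each germ at $0$ of a function $h$ on it extends to exactly one germ of a solution. This solution is analytic if $\Sigma$, $\tilde\Sigma$, $\alpha$, $\tilde V$, $\Gamma$, $P$ and $h$ are analytic.
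\end{theorem}

Condition (a) can be met (Remark~\ref{rem:example}), but it is restrictive, as the next result shows. This result is not used in the proof of the theorem.

\begin{proposition}\label{prop:under}
In the setting of Section~\ref{sec:problem}, suppose that $\spn\{g_1,\dots,g_s\}$ has constant rank less than $n$ near $0$. Then, whatever the connection, no $C^2$ solution of \eqref{eq:pde} near $0$ makes $V^*$ positive definite. If also $f_0(0)\in C(0)$, then \eqref{eq:pde} is not integrable.
\end{proposition}

\section{Proof}\label{sec:proof}

Apart from linear algebra and calculus, we use the inverse function theorem and the existence of local flows, each in its smooth and its analytic form.

\subsection{Setting up the equations}\label{sec:setup}

The system \eqref{eq:pde} consists of the equations $(H_q,0)$ and $(Y_a,b_a)$. By the product rule their brackets are
\begin{align*}
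[(H_q,0),(H_{q'},0)]&=\bigl([H_q,H_{q'}],\;0\bigr),\\
[(Y_a,b_a),(Y_c,b_c)]&=\Bigl(\sum_jA^{ac}_j\partial_j,\;\sum_jA^{ac}_jX^j-B^{ac}\Bigr),\\
[(H_q,0),(Y_a,b_a)]&=\bigl([H_q,Y_a],\;H_qb_a\bigr).
\end{align*}
Conditions 2--4 say exactly that the brackets in the first two lines vanish. Under these conditions, therefore, \emph{the equations and their pairwise brackets span the row space of $S^+(x)$}.

\subsection{Integration}

\begin{lemma}[complete systems]\label{lem:complete}
Let the vector fields of a system of equations span a space of dimension $k$ at $0$. Suppose that at every point near $0$ the equations and their pairwise brackets span a space of dimension $k$. After renumbering the coordinates, the following hold on a neighbourhood $U$ of $0$.
\begin{enumerate}
\item[(i)] There are equations
\[
K_i=(T_i,d_i),\qquad T_i=\partial_i+\sum_{j>k}c^j_i\,\partial_j,\qquad i=1,\dots,k,
\]
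such that the $K_i$ and the given equations are smooth linear combinations of one another.
\item[(ii)] For every $x_0\in U$, each germ at $x_0$ of a function $h$ on $\{x^i=x^i_0:\ i\le k\}$ extends to exactly one germ of a solution. It is analytic if $h$ and the equations are analytic.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $k$ equations whose vector fields are independent at $0$. Renumber the coordinates so that the first $k$ columns of these rows form an invertible block near $0$. Multiplying the rows by the inverse of the block gives $K_1,\dots,K_k$. By the hypothesis on dimension, each given equation and each bracket of two given equations is pointwise a combination of the $K_i$. The coefficients are its first $k$ entries, so they are smooth. This proves (i). By \eqref{eq:leibniz}, $[K_i,K_j]$ is also a combination of $K_1,\dots,K_k$. Its first $k$ entries vanish, and hence
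\begin{equation}\label{eq:commute}
[K_i,K_j]=0 .
\end{equation}

For (ii), work near $x_0$ and put $Q_j=\{x^i=x^i_0:\ j<i\le k\}$ for $0\le j\le k$. Then $h$ is defined on $Q_0$, and $Q_k$ is a full neighbourhood of $x_0$. The fields $T_1,\dots,T_j$ are tangent to $Q_j$, and $T_j$ is transverse to the hypersurface $Q_{j-1}\subset Q_j$.

Start with $V=h$ on $Q_0$. Suppose that $V$ is defined on $Q_{j-1}$ and solves $K_1,\dots,K_{j-1}$ there. Let $\Phi^t$ be the flow of $T_j$. By transversality, $(t,p)\mapsto\Phi^t(p)$ is a local diffeomorphism from $\mathbb R\times Q_{j-1}$ to $Q_j$ at $(0,x_0)$. Thus
\begin{equation}\label{eq:extend}
V\bigl(\Phi^t(p)\bigr)=V(p)+\int_0^t d_j\bigl(\Phi^\tau(p)\bigr)\,d\tau
\end{equation}
defines the unique extension of $V$ to $Q_j$ with $K_j[V]=0$. For $i<j$, identities \eqref{eq:residual} and \eqref{eq:commute}, restricted to $Q_j$, give
\[
T_j\bigl(K_i[V]\bigr)=T_i\bigl(K_j[V]\bigr)=0 .
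\]
So $K_i[V]$ is constant along the flow. It vanishes on $Q_{j-1}$, to which $T_i$ is tangent, and therefore on $Q_j$. After $k$ steps we have the unique solution. Every operation used preserves analyticity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $k=\rank S(0)$.

\emph{Condition (a) implies (b) and (c).} By Section~\ref{sec:setup}, condition (a) is the hypothesis of Lemma~\ref{lem:complete}. Part (ii) of the lemma gives the last two assertions of the theorem.

Call a derivative of $V$ \emph{free} if it involves only $x^{k+1},\dots,x^m$, counting $V$ itself as free. By part (i), the set $\mathcal R_l$ is defined over $U$ by the relations
\[
\partial_iV=d_i-\sum_{j>k}c^j_i\,\partial_jV\qquad(i\le k)
\]
and their derivatives of order less than $l$. By induction on the number of differentiations in $x^1,\dots,x^k$, these express every derivative of order at most $l$ as a smooth function of $x$ and the free derivatives of order at most $l$. So $\mathcal R_l$ lies in a smooth graph over these variables. Part (ii), with $h$ a polynomial, shows that every value of these variables is attained by a solution. Hence $\mathcal R_l$ is the whole graph and consists of jets of solutions. In these variables the maps $\mathcal R_{l+1}\to\mathcal R_l\to U$ are coordinate projections. This proves (b) and (c).

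\emph{Each of (b) and (c) implies (a).} In both cases $\mathcal R_1$ is fibred and $\mathcal R_2\to\mathcal R_1$ is onto, over a neighbourhood of $0$. By the first property, for every $x$ near $0$ the equations \eqref{eq:pde} form a consistent linear system for $dV(x)$ whose solution set has codimension $k$. By the second property and \eqref{eq:residual}, every solution of this linear system satisfies the bracket equations at $x$. Thus $S^+(x)$ is the augmented matrix of a consistent linear system whose solution set has codimension $k$, and its rank is $k$. \qed

\subsection{Obstructions}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The maps $\phi(y,z)=y$ and $\psi(y,z,u)=(y,u)$ make $\dot y=v$ a quotient of $\Sigma$. The derivative of $\tilde V$ along $\tilde g=-y\partial_y$ is $-y^2$, and $C=\spn\{\partial_y\}$. So we are in the setting of Section~\ref{sec:problem}. Both systems are linear, which gives condition 1. Conditions 2--4 hold because they are antisymmetric in $(q,q')$ or in $(a,c)$, while $n=m-r=1$.

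Here $H_1=\partial_y+\Gamma(y,z)\partial_z$, and $P=(0,\lambda)$ for a nowhere vanishing function $\lambda$. The second component of $X$ is $z-(1+\Gamma)y$, so \eqref{eq:pde} is equivalent to
\[
V_y+\Gamma V_z=0,\qquad V_z=z-(1+\Gamma)y .
\]
At the origin the second equation gives $V_z=0$, $V_{zz}=1$ and $V_{yz}=-1-\Gamma(0)$. Differentiating the first equation in $z$ at the origin now gives
\[
0=V_{yz}+\Gamma_zV_z+\Gamma V_{zz}=-1 .
\]
Hence $\mathcal R_2$ has no point over the origin, and all the assertions follow.
\end{proof}

\begin{remark}
The example locates the error in \cite{CNW}. In Section 5.2 of that paper, the cokernel of the prolonged symbol is identified with the sum of the cokernels of its two components. Here that sum is $\wedge^2\mathbb R\oplus\wedge^2\mathbb R=0$. But the prolonged symbol maps a space of dimension $3$ to one of dimension $4$, so its cokernel is not zero. The omitted compatibility condition is the mixed bracket in the last row of $S^+$. The system $\Sigma$ itself is controllable, and $u=-y$ stabilizes it.
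\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:under}]
We first show that no $C^2$ solution $V$ has $dV(0)=0$. By the rank assumption there is a field $\xi=\sum_{q\le n}\xi^q(y)\partial_q$ orthogonal to $g_1,\dots,g_s$ with $\xi(0)\ne0$. Regard it also as a field on $\mathbb R^m$. Since $\Sigma^{\rm target}$ lies in $f_0+C$, the quotient property places its projection $\tilde g-\sum_{q\le n}(\partial_qV^*)\partial_q$ in $g_0+\spn\{g_1,\dots,g_s\}$. It follows that $\xi V^*=0$. Differentiating in $x^p$ for $p>n$ gives $\xi(\partial_pV)=0$.

Suppose that $dV(0)=0$. Then $\partial_pV=0$ for $p>n$ along the integral curve of $\xi$ through $0$, and the equations $H_qV=0$ give $dV=0$ along it. Thus $V$ and $V^*$ are both constant on the curve, and so is $\tilde V\circ\phi$. As $\xi(0)\ne0$, this contradicts the positive definiteness of $\tilde V$.

If $V^*$ were positive definite, then $dV(0)=dV^*(0)-d(\tilde V\circ\phi)(0)=0$, which we have excluded. Finally, $X(0)=-f_0(0)$. So if $f_0(0)\in C(0)$, the zero $1$-jet at $0$ belongs to $\mathcal R_1$, and it is not the jet of a solution.
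\end{proof}

\begin{remark}\label{rem:example}
Like the statement in \cite{CNW}, Theorem~\ref{thm:main} concerns integrability only. The positivity of $V^*$ has to be checked separately. For a case in which the whole construction succeeds, change the second state equation in Proposition~\ref{prop:counter} to $\dot z=y-2z$, and take $\Gamma=1$ and $P=(0,1)$. Then $b_1=2(z-y)$ and the mixed bracket vanishes, so (a) holds. The solution with $V(0)=0$ is $V=(z-y)^2$, and $V^*=y^2/2+(z-y)^2$ is positive definite. The feedback that produces $\Sigma^{\rm target}$ is $u=-4y+2z$. The closed loop matrix has trace $-6$ and determinant $6$, so the origin is asymptotically stable.
\end{remark}

\section{Conclusion}\label{sec:conc}

Conditions 2--4 of \cite{CNW} express the vanishing of the brackets within each of the two families of equations. Under these conditions, local integrability is equivalent to one rank condition that also involves the brackets between the families. When it holds, one row reduction and at most $m$ applications of \eqref{eq:extend} produce the solutions. For underactuated quotients of constant rank, Proposition~\ref{prop:under} shows that these solutions cannot give a Lyapunov function. A natural next step is to look for target dynamics that avoid this obstruction.

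\end{document}
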